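# Variance Reduction Lifts the Replication Barrier in Byzantine Gradient Coding: An Additive Price for Faults and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient codes protect distributed training from $s$ Byzantine workers by processing every sample $2s+1$ times. This much redundancy is necessary if each gradient must be recovered. Cheaper codes exist, but an adversary that sees the assignment and picks new workers in every round can keep them away from the solution. We determine how much redundancy is needed when the goal is convergence. Consider an average of $m$ smooth non-convex losses on which gradient descent needs $T=L\Delta/\varepsilon^2$ steps. We show that the optimal number of gradient evaluations for a deterministic method is
$$\Theta\big(sm+(m+s\log^2 m)\,T\big),$$
whereas exact codes use $\Theta(smT)$. In a long run, constant redundancy therefore suffices once $m\ge s\log^2m$, even if almost half of the workers are faulty. Our method applies approximate codes to gradient differences, and it has the same order of rounds as gradient descent. We also give a mini-batch version and prove linear convergence under the Polyak–Łojasiewicz condition.

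## 1 Introduction

Large models are trained on clusters in which a server hands out samples and workers return gradients. Some replies may be wrong, because of faulty hardware or an attack. Workers that may send arbitrary replies are called *Byzantine*. When the server controls the data, it can defend itself by giving each sample to several workers. This is the idea of gradient coding (Tandon et al., 2017), which Chen et al. (2018) adapted to Byzantine workers in DRACO.

DRACO recovers the true gradient whichever $s$ workers misbehave. It evaluates each sample $2s+1$ times, and Chen et al. (2018) prove that exact recovery requires this. If a constant fraction of the workers may be faulty, the cluster is then only a constant factor faster than one machine. They ask whether approximate recovery can lower the cost.

Later work answers this question for weaker adversaries. DETOX (Rajput et al., 2019) needs the faulty set to be independent of a random assignment. Methods that catch and remove liars (Gupta & Vaidya, 2019; Gorbunov et al., 2022) need this set to stay fixed. DRACO tolerates more: an adversary that *sees the assignment and chooses a new set in every round*. For this adversary, ByzShield (Konstantinidis & Ramamoorthy, 2021) uses expanders to limit the fraction of corrupted gradients. This does not ensure convergence. If some sample never goes to more than $s$ workers at once, the adversary can replace its loss by any other loss for the whole run. This raises the first question:

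> **Q1:** *Can training reach any prescribed accuracy against such an adversary with redundancy far below $2s+1$?*

The bound $2s+1$ concerns one gradient in isolation. It does not apply to a method that changes its code over time and remembers earlier replies. So there is also a question about lower bounds:

> **Q2:** *How much redundancy does optimization itself require?*

We answer Q1 positively and settle Q2, up to a constant factor, for deterministic methods. We start from the mechanism behind Byz-VR-MARINA (Gorbunov et al., 2023). When a biased aggregation rule is applied to gradient *differences*, its error is proportional to the distance travelled, and the descent inequality contains a negative term that pays for such errors. That paper uses statistical aggregation against a fixed set of Byzantine workers, and it does not study coding or redundancy. We observe that an approximate gradient code is also a biased aggregation rule, whose bias can be reduced at a known cost. Appendix A discusses other related work and the origin of each ingredient.

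**Table 1.** Total number of gradient evaluations, with $n$ workers, $s$ faults and $m$ samples. Here $T=L\Delta/\varepsilon^2$ and $\kappa=L/\mu$. Constants are omitted, as is the factor $\log(\Delta/\varepsilon)$ in the PŁ column.

| Type | Method | Faulty set | Non-convex | PŁ |
|---|---|---|---|---|
| Deterministic | GD | none | $mT$ | $m\kappa$ |
| | DRACO + GD | moving | $smT$ | $sm\kappa$ |
| | **Coded-VR, full** | moving | $sm+(m+s\log^2m)T$ | $sm+(m+s\log^2m)\kappa$ |
| | **Lower bound** | moving | $sm+(m+s\log^2m)T$ | – |
| Randomized | PAGE (Li et al., 2021) | none | $m+\sqrt m\,T$ | $m+\sqrt m\,\kappa$ |
| | Byz-VR-MARINA⁽¹⁾ | fixed | $nm+(sn^2m^2)^{1/3}T$ | $nm+(sn^2m^2)^{1/3}\kappa$ |
| | DRACO + PAGE | moving | $sm+s\sqrt m\,T$ | $sm+s\sqrt m\,\kappa$ |
| | **Coded-VR, sampled** | moving | $sm+(\sqrt m\log m+s\log^2m)T$ | $sm+(\sqrt m\log m+s\log^2m)\kappa$ |
| | **Lower bound** | moving | $sm+sT$ | – |

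⁽¹⁾ With shared data, no compression and the best batch size. Its smoothness assumption is weaker than ours.

**Our Contributions.** A server and $n$ workers solve
$$\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1m\sum_{i=1}^m f_i(x)\Big\},\qquad m\ge n. \tag{1}$$
Each $f_i$ is the loss on one sample or one partition of the data. We assume neither convexity, nor bounded gradients, nor any bound on $\|\nabla f_i-\nabla f\|$.

⋄ **New method: Coded-VR.** The method sends gradient differences through cheap codes and arranges them in a binary tree. Longer differences are needed less often and receive stronger codes.

⋄ **An additive price for faults.** After one exact gradient, faults add $O(s\log^2m)$ evaluations to the $O(m)$ of an average iteration (Theorem 2.1). To our knowledge, all earlier methods that converge against this adversary multiply the cost by $\Omega(s)$.

⋄ **A matching lower bound.** Every term of this bound is necessary for deterministic methods, including the squared logarithm (Theorem 3.1).

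⋄ **Mini-batches and linear rates.** With sampling, we obtain the fault-free rate of PAGE up to one logarithm and the same additive price. Both versions converge linearly on PŁ functions (Theorem 2.2).

## 2 Coded-VR: Approximate Gradient Codes with Variance Reduction

**Computation model.** We use the adversary of Konstantinidis & Ramamoorthy (2021).

**Definition 2.1 (Rounds and costs).** In a *round*, the server broadcasts at most two points. It gives each worker a list of gradients $\nabla f_i$ to evaluate at these points and specifies which function of the results to return. The adversary knows the problem, the method and everything that has happened so far, including these lists. It then picks at most $s$ workers and replaces their replies arbitrarily. The *work* of a method is the total number of evaluations it requests. Its *parallel time* is the sum, over rounds, of the length of the longest list.

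As in DRACO, any sample may be given to any worker, the server evaluates no gradients, and arithmetic is exact.

**Assumptions.** We need an honest majority and smooth losses.

**Assumption 2.1.** For some $\rho\in(0,1/4]$ we have $1\le s\le(1/2-\rho)n$.

**Assumption 2.2.** Each $\nabla f_i$ is $L$-Lipschitz, and $f(x^0)-f_*\le\Delta$, where $f_*=\inf f$.

Constants hidden in $O(\cdot)$ depend only on $\rho$. We write $T=L\Delta/\varepsilon^2$ and call $x$ *$\varepsilon$-stationary* if $\|\nabla f(x)\|\le\varepsilon$.

**Coded aggregation.** The method has two building blocks, which are constructed in Appendix C.

**Lemma 2.1.** *Under Assumptions 2.1 and 2.2, the following deterministic one-round procedures exist. Their guarantees hold for every adversary.*

*(a) $\mathtt{Exact}(x)$ returns $\nabla f(x)$. It has work $O(sm)$, parallel time $O(sm/n)$ and replies of $O(d+s)$ numbers.*

*(b) Let $S$ be a list of $b$ indices, let $q\in(0,1]$, and let $M$ be an integer with $\min\{b,n\}\le M\le b$. Put*
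$$r=\Big\lceil\frac{14}{\rho^2}\Big(\ln\frac{4e}{q}+\frac{4s}{qM}\Big)\Big\rceil. \tag{2}$$
*Then $v=\mathtt{CAgg}(S,x,y,q,M)$ satisfies*
$$\Big\|v-\frac1b\sum_{i\in S}\big(\nabla f_i(x)-\nabla f_i(y)\big)\Big\|\le qL\|x-y\|. \tag{3}$$
*It has work at most $2br$, parallel time $O(1+br/n)$ and replies of $O\big((1+M/n)d+Mr/n\big)$ numbers.*

In $\mathtt{CAgg}$, the list is cut into $M$ blocks, and each block goes to a committee with $r$ seats. The adversary can capture only a $q/4$ fraction of the committees. Smoothness limits what a captured committee can plausibly report.

**New Method: Coded-VR.** For $k\ge1$, the *level* $\ell(k)$ is the largest $\ell$ such that $2^\ell$ divides $k$. The *parent* of $k$ is $\pi(k)=k-2^{\ell(k)}$. Given a depth $J$, for $0\le\ell<J$ we set
$$q_\ell=\frac{2^{-\ell}}6\Big(\frac1{(\ell+1)^2}+\frac1J\Big),\qquad\text{so that}\qquad\sum_{\ell<J}2^\ell q_\ell\le\frac12. \tag{4}$$
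The method comes in two versions.

- *Full:* $b_\ell=m$ and $M_\ell=\min\{m,\lceil(3/2)^\ell n\rceil\}$.
- *Sampled:* $b_\ell=\min\{m,\lceil16\,m^{1/4}2^{3\ell/2}\rceil\}$ and $M_\ell=\min\{b_\ell,2^\ell n\}$.

---

**Algorithm 1: Coded-VR**

**Input:** starting point $x^0$, depth $J$, number of iterations $K$.

**For** $k=0,\dots,K-1$:

1. If $2^J$ divides $k$, set $g^k=\mathtt{Exact}(x^k)$ and $\sigma_k=0$.
2. Otherwise let $\ell=\ell(k)$. Take $S_k=(1,\dots,m)$ if $b_\ell=m$. If $b_\ell<m$, let $S_k$ consist of $b_\ell$ fresh i.i.d. uniform indices. Set
$$g^k=g^{\pi(k)}+\mathtt{CAgg}(S_k,x^k,x^{\pi(k)},q_\ell,M_\ell),\qquad\sigma_k=\sigma_{\pi(k)}+q_\ell L\|x^k-x^{\pi(k)}\|.$$
3. Set $x^{k+1}=x^k-\frac1{2L}g^k$.

**Return** $\hat x=x^k$, where $k<K$ minimizes $\|g^k\|+\sigma_k$ (full version) or is uniformly random (sampled version).

---

The method never tries to identify faulty workers, and workers keep no state. This is why the faulty set is allowed to move.

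**Challenges in reaching the optimal redundancy.** The direct approach would insert $\mathtt{CAgg}$ into the recursion of Byz-VR-MARINA, where the parent of $k$ is $k-1$. Adversarial errors can add up linearly, so an exact gradient every $P$ steps calls for $q\approx1/P$. By (2), the average redundancy of this scheme is at least of order $s/P+sP/m\ge2s/\sqrt m$. This is about $\sqrt s$ when $m\approx s$.

In the tree, each estimate contains at most one difference from each level. Level $\ell$ uses a share $2^\ell q_\ell$ of the error budget in (4). It adds about $s/(2^\ell q_\ell)$ evaluations per iteration. Dividing the budget among $J$ levels therefore costs about $sJ^2$. The term $(\ell+1)^{-2}$ in (4), together with the slowly growing $M_\ell$, keeps logarithms out of the factors multiplying $m$ and $d$ in the full version.

**General Non-Convex Functions.** The proofs for this section are in Appendix D.

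**Theorem 2.1.** *Let Assumptions 2.1 and 2.2 hold, let $T\ge1$, and take $J=\lceil\log_2m\rceil$. The following holds for every adversary.*

*(a) The full version with $K=\lceil25T\rceil$ is deterministic and returns an $\varepsilon$-stationary point. With*
$$W_1=sm+(m+s\log^2m)T,$$
*its work is $O(W_1)$ and its parallel time is $O(W_1/n)$. Each worker uploads $O(s+(d+\log^2m)T)$ numbers in total.*

*(b) The sampled version with $K=\lceil4T\rceil$ satisfies $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$. With*
$$W_2=sm+(\sqrt m\log m+s\log^2m)T,$$
*its work is $O(W_2)$ and its parallel time is $O(T+W_2/n)$. Each worker uploads $O(s+(d\log m+\log^2m)T)$ numbers in total.*

Neither version has an error floor. Suppose that $T\ge s$, $m\ge s\log^2m$ and $d\ge\log^2m$. Then part (a) matches *fault-free* distributed gradient descent, up to constants, in rounds, work, parallel time and upload. Part (b) improves the $T$-dependent term of DRACO + PAGE by a factor of order $\min\{s/\log m,\ \sqrt m/\log^2m\}$.

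**Polyak–Łojasiewicz (PŁ) Functions.** A shallower tree gives linear convergence.

**Assumption 2.3.** For some $\mu\in(0,L]$ and all $x$, we have $\|\nabla f(x)\|^2\ge2\mu(f(x)-f_*)$.

**Theorem 2.2.** *Let Assumptions 2.1–2.3 hold. Put $\kappa=L/\mu$ and $J=\lfloor\log_2\min\{m,\kappa\}\rfloor$. For every adversary and every $K$, both versions satisfy*
$$\mathbb E\big[f(x^K)-f_*\big]\le\Big(1-\frac1{2\kappa}\Big)^K\Delta,$$
*and the full version satisfies this without the expectation. It reaches accuracy $\varepsilon\le\Delta/2$ with work*
$$O\Big(\big(sm+(m+s\log^2m)\kappa\big)\log\frac\Delta\varepsilon\Big).$$
*For the sampled version, $m+s\log^2m$ is replaced by $\sqrt m\log m+s\log^2m$.*

## 3 Lower Bounds

The next theorem covers every method allowed by Definition 2.1. Points, assignments and codes may be adaptive, assignments may be unbalanced, and replies may be arbitrarily long. The proof is in Appendix E.

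**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Let $1\le s<n/2$, $m\ge n$ and $T\ge64$. Consider a method whose work is at most $W$ on every problem satisfying Assumption 2.2, against every adversary.*

*(a) If the method is deterministic and always returns an $\varepsilon$-stationary point, then*
$$W\ge c\,\big(sm+(m+s\log^2m)T\big).$$
*This holds in each dimension $d\ge1$.*

*(b) If the method is randomized and, in every dimension, returns an $\varepsilon$-stationary point with probability at least $3/4$, then $W\ge c\,(sm+sT)$.*

Define the *redundancy* of a deterministic method as its work divided by $mT$, the order of the work of gradient descent. Theorems 2.1(a) and 3.1(a) give the answer to Q2.

**Corollary 3.1.** *Under Assumption 2.1 and for $T\ge64$, the optimal redundancy of deterministic methods is*
$$\Theta\Big(1+\frac{s\log^2m}{m}+\frac sT\Big).$$

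For example, take the customary setting of one partition per worker ($m=n$), with $s=\lfloor n/3\rfloor$ and $T\ge n$. Recovering every gradient needs redundancy $\Theta(n)$, while optimization needs $\Theta(\log^2n)$.

**Scope of the results.** The savings are amortized, and the rare exact rounds still cost $\Theta(sm)$. We reduce computation and make no claim about storage. The lower bounds concern gradient evaluations, as is usual in gradient coding. The terms $sm$ and $mT$ in Theorem 3.1(a) hold for any number of points per round, whereas the proof of the term $sT\log^2m$ uses the limit on that number. For randomized methods, we show that the additive terms in $W_2$ are optimal up to $\log^2m$, but we do not determine the exact complexity.

## A Detailed Related Work

**Gradient coding.** The closest works are DRACO and ByzShield, discussed in Section 1. Hofmeister et al. (2024) lower the replication for exact recovery from $2s+1$ to $s+1$, using interaction and some computation at the server. For workers that are slow but honest, Raviv et al. (2018) introduce approximate codes based on expanders, and Glasgow & Wootters (2021) prove convergence to a noise floor in the worst case. Su & Li (2026) reuse stale gradients to save computation in the presence of slow workers.

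**Moving adversaries without redundancy.** Data & Diggavi (2020) let the faulty set change, provided that it is chosen before the current gradients are seen. Dorfman et al. (2024) obtain rates that depend on how often it changes. We need neither restriction, but we require the server to control the assignment of data.

**Origin of the ingredients.** Absorbing aggregation errors into the descent inequality is the idea of Gorbunov et al. (2023). Limiting reported differences by the length of the step is due to Malinovsky et al. (2024). Trees of differences appear in private optimization (Asi et al., 2021; Arora et al., 2023) and in robust streaming (Woodruff & Zhou, 2021). Committees of which few can be captured go back to Bracha (1987). Spreading a coded vector over a committee follows Alon et al. (1995) and Ye & Abbe (2018). Answering every query with the same slope is a resisting oracle used by Chewi et al. (2023). Our contributions are the combination of these tools into a method with optimal costs, and the attack on many scales in Appendix E.4.

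## B Useful Facts

**Lemma B.1 (Li et al., 2021, Lemma 2).** *If $\nabla f$ is $L$-Lipschitz and $x^+=x-\gamma g$ with $\gamma>0$, then*
$$f(x^+)\le f(x)-\frac\gamma2\|\nabla f(x)\|^2-\Big(\frac1{2\gamma}-\frac L2\Big)\|x^+-x\|^2+\frac\gamma2\|g-\nabla f(x)\|^2.$$

**Lemma B.2 (Hoeffding, 1963, Theorems 1 and 4).** *Let $Y$ be the sum of $N$ draws without replacement from a finite population of numbers.*

*(a) If the numbers lie in $\{0,1\}$ and have mean $\delta$, then $\mathbb P(Y\ge\theta N)\le e^{-N\,\mathrm{KL}(\theta\|\delta)}$ for $\delta<\theta<1$. Here $\mathrm{KL}$ is the binary relative entropy.*

*(b) The variance of $Y$ is at most that of the sum of $N$ draws with replacement. In particular, if the numbers lie in $[0,D]$, then $\operatorname{Var}Y\le D\,\mathbb EY$.*

**Lemma B.3 (Carmon et al., 2020, Theorem 2 with $p=1$).** *There is an absolute $c_0>0$ such that the following holds. Suppose that a randomized algorithm queries an $\varepsilon$-stationary point within $N$ gradient queries with probability at least $1/2$. Suppose it does so in every dimension and for every $f$ with $L$-Lipschitz gradient and $f(0)-f_*\le\Delta$. Then $N\ge c_0T$.*

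## C Further Details on Coded Aggregation

Throughout this section, $\theta=(1-\rho)/2\ge3/8$.

**Lemma C.1 (Committees).** *Let $M\ge1$ and $\beta\in(0,1]$, and let $r\ge\frac{14}{\rho^2}\big(\ln\frac e\beta+\frac s{\beta M}\big)$ be an integer. There is an $M\times r$ array of workers with two properties.*

1. *Each worker occurs at most $\lceil Mr/n\rceil$ times.*
2. *For every set $B$ of at most $s$ workers, at most $\beta M$ rows have more than $\theta r$ entries in $B$.*

*Proof.* Fill the array by drawing without replacement from an urn that holds $\lceil Mr/n\rceil$ copies of each worker. Property 1 always holds.

Put $\delta=s/n$ and $\Lambda=\ln(e/\delta)\ge1$, and write $\mathrm{KL}=\mathrm{KL}(\theta\|\delta)$. Since $\theta-\delta\ge\rho/2$, Pinsker's inequality gives $\mathrm{KL}\ge\rho^2/2$. We also have $\mathrm{KL}\ge\theta\ln(1/\delta)-\ln2$. Therefore
$$\Lambda\le1+\tfrac83(\mathrm{KL}+\ln2)\le3+3\,\mathrm{KL}\le7\,\mathrm{KL}/\rho^2.$$

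Let $a=\lfloor\beta M\rfloor+1$. If $a>M$, there is nothing to prove. Otherwise, if property 2 fails, some $a$ rows together have more than $\theta ar$ entries in some set $B$ of exactly $s$ workers. For fixed rows and fixed $B$, Lemma B.2(a) and $a>\beta M$ bound the probability of this by
$$e^{-ar\,\mathrm{KL}}\le\exp\big(-2\Lambda\,(a\ln(e/\beta)+s)\big).$$
There are $\binom Ma\binom ns\le\exp(a\ln(e/\beta)+s\Lambda)$ choices of rows and of $B$. So property 2 fails with probability at most $e^{-s\Lambda}=(s/(en))^s<1$. ∎

The array does not depend on the losses. It is fixed before training and may be public. The proof shows that a random array is valid with probability at least $1-(s/(en))^s$.

**Encoding within a committee.** Suppose that $r$ seats all compute the same vector $u\in\mathbb R^d$. Let $h=\lceil\rho r\rceil$. Pad $u$ with zeros and cut it into pieces $u_0,\dots,u_{h-1}$ of length $\lceil d/h\rceil$. Seat $t\in\{1,\dots,r\}$ sends $\sum_{j<h}u_jt^j$.

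The server looks for a polynomial of degree less than $h$ that agrees with all but at most $\theta r$ of the replies. This is Reed–Solomon decoding. Two such polynomials would agree on at least $r-2\theta r=\rho r>h-1$ seats, so they would be equal. Hence the server recovers $u$ whenever at most $\theta r$ seats are faulty.

**Proof of Lemma 2.1(a).** Split $\{1,\dots,m\}$ into $n$ blocks of size at most $\lceil m/n\rceil$, and let $r=\min\{n,4s\}$. Workers $j,\dots,j+r-1$ (modulo $n$) compute and encode the sum of the gradients in block $j$. Each committee has at most $s\le\theta r$ faulty seats, so every block sum is recovered. The work is $rm$, and the parallel time is at most $r\lceil m/n\rceil$. Each reply has $r\lceil d/h\rceil\le d/\rho+4s$ numbers. ∎

**Proof of Lemma 2.1(b).** Split $S$ into $M$ blocks of size at most $\lceil b/M\rceil\le2b/M$. Take the array of Lemma C.1 with $\beta=q/4$. The seats in row $j$ compute and encode the sum of $\nabla f_i(x)-\nabla f_i(y)$ over block $j$. The server decodes each block. It substitutes $0$ if decoding fails, or if the result has norm greater than the block size times $L\|x-y\|$. It returns the sum of the results divided by $b$.

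A true block sum passes the norm test by Assumption 2.2. So at most $\beta M$ blocks are wrong, and each of them by at most $2\cdot\frac{2b}M L\|x-y\|$. After division by $b$, the total error is at most $4\beta L\|x-y\|$, which proves (3).

The work is at most $2br$. A worker holds at most $Mr/n+1$ seats. Each seat requires at most $4b/M$ evaluations and sends at most $d/(\rho r)+1$ numbers. Since $b/M\le1+b/n$, the remaining bounds follow. ∎

## D Missing Proofs From Section 2

### D.1 Key Lemmas

Write $e^k=g^k-\nabla f(x^k)$ and $\nu_k=\|x^{k+1}-x^k\|$. A *segment* is a set of iterations $\{k_0,\dots,k_1\}$ such that $2^J$ divides $k_0$ and $k_1<k_0+2^J$. The norm test in $\mathtt{CAgg}$ makes each iterate a bounded random variable, so all expectations below are finite.

**Lemma D.1 (Errors are controlled by movement).** *In both versions, with sums taken over any segment,*
$$\sum_k\sigma_k^2\le\frac{L^2}4\sum_k\nu_k^2\qquad\text{and}\qquad\mathbb E\sum_k\|e^k\|^2\le L^2\,\mathbb E\sum_k\nu_k^2.$$
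*In the full version $\|e^k\|\le\sigma_k$, so the second bound holds there without expectations.*

*Proof.* Shifting indices by $k_0$ preserves levels and parents inside the segment, so assume $k_0=0$. Put $V=\sum_{k\le k_1}\nu_k^2$.

Let $\mathcal C(k)$ be the set of nonzero terms of the sequence $k,\pi(k),\pi(\pi(k)),\dots$, stopped at $0$. The map $\pi$ clears the lowest nonzero binary digit. Hence $\mathcal C(k)$ has at most one element of each level, and $t\in\mathcal C(k)$ if and only if $t\le k<t+2^{\ell(t)}$.

If $\mathcal C(k)$ has an element $t$ of level $\ell$, put $D_{k,\ell}=\|x^t-x^{\pi(t)}\|$. Otherwise put $D_{k,\ell}=0$. An index $t$ of level $\ell$ belongs to $\mathcal C(k)$ for at most $2^\ell$ values of $k$. The windows $\{\pi(t),\dots,t-1\}$ of these indices are disjoint and have length $2^\ell$. By Cauchy–Schwarz,
$$\sum_kD_{k,\ell}^2\le2^\ell\sum_{\substack{1\le t\le k_1\\ \ell(t)=\ell}}2^\ell\sum_{j=\pi(t)}^{t-1}\nu_j^2\le4^\ell V. \tag{5}$$
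We have $\sigma_k=L\sum_\ell q_\ell D_{k,\ell}$. Minkowski's inequality, (5) and (4) give the first claim:
$$\Big(\sum_k\sigma_k^2\Big)^{1/2}\le L\sum_\ell q_\ell2^\ell\sqrt V\le\frac L2\sqrt V.$$

For the second claim, define the sampling error at an iteration $t$ of level $\ell$ by
$$\xi_t=\frac1{b_\ell}\sum_{i\in S_t}\big(\nabla f_i(x^t)-\nabla f_i(x^{\pi(t)})\big)-\big(\nabla f(x^t)-\nabla f(x^{\pi(t)})\big).$$
Unrolling the recursion for $g^k$, and using $e^0=0$ and (3), we get
$$\|e^k\|\le\sigma_k+\Big\|\sum_{t\in\mathcal C(k)}\xi_t\Big\|. \tag{6}$$
If $b_\ell=m$, then $\xi_t=0$. This proves the statements about the full version.

Now suppose $b_\ell<m$. The points $x^t$ and $x^{\pi(t)}$ are determined before $S_t$ is drawn. Conditionally on the past, $\xi_t$ therefore has mean zero and second moment at most $L^2\|x^t-x^{\pi(t)}\|^2/b_\ell$. In particular, the $\xi_t$ are orthogonal in expectation. The sets $\mathcal C(k)$ are deterministic, so (5) gives
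$$\sum_k\mathbb E\Big\|\sum_{t\in\mathcal C(k)}\xi_t\Big\|^2\le L^2\,\mathbb EV\sum_{\ell:\,b_\ell<m}\frac{4^\ell}{b_\ell}.$$
The condition $b_\ell<m$ implies $2^{\ell/2}<m^{1/4}$ and $4^\ell/b_\ell\le2^{\ell/2}/(16m^{1/4})$. The last sum is thus at most $\frac1{16(1-2^{-1/2})}<\frac14$. Squaring (6) and summing gives
$$\mathbb E\sum_k\|e^k\|^2\le2\Big(\frac14+\frac14\Big)L^2\,\mathbb EV.\qquad∎$$

**Lemma D.2 (Costs).** *Let $J\le\lceil\log_2m\rceil$. The first $K$ iterations contain at most $1+K/2^J$ calls to $\mathtt{Exact}$. The total costs of the calls to $\mathtt{CAgg}$, divided by $K$, are bounded as follows.*

| Version | Work | Parallel time | Upload per worker |
|---|---|---|---|
| Full | $O(m+s\log^2m)$ | $O\big((m+s\log^2m)/n\big)$ | $O(d+\log^2m)$ |
| Sampled | $O(\sqrt m\log m+s\log^2m)$ | $O\big(1+(\sqrt m\log m+s\log^2m)/n\big)$ | $O(d\log m+\log^2m)$ |

*Proof.* The count of exact calls is immediate. At most $K2^{-\ell}$ iterations have level $\ell$. Let $r_\ell$ be the value of (2) at this level. From (4),
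$$1/q_\ell\le6\cdot2^\ell\min\{(\ell+1)^2,J\},\qquad r_\ell=O\Big(\ell+1+\frac s{q_\ell M_\ell}\Big). \tag{7}$$

In the full version, $s\le n$ gives $s/M_\ell\le s/m+(2/3)^\ell$. Hence
$$\sum_\ell2^{-\ell}r_\ell=O\Big(\sum_{\ell<J}\Big[\frac{\ell+1}{2^\ell}+\frac{sJ}m+\Big(\frac23\Big)^\ell(\ell+1)^2\Big]\Big)=O\Big(1+\frac{sJ^2}m\Big).$$
Multiplying by $2m$ bounds the work.

In the sampled version, $s/M_\ell\le s/b_\ell+2^{-\ell}$, so $b_\ell r_\ell=O(b_\ell J+s2^\ell J)$. Splitting the sum at $2^\ell=\sqrt m$ gives two geometric series and shows that $\sum_\ell2^{-\ell}b_\ell=O(\sqrt m)$. Thus $\sum_\ell2^{-\ell}b_\ell r_\ell=O(\sqrt mJ+sJ^2)$.

The bounds on parallel time follow from Lemma 2.1(b) and $m\ge n$. For the upload, $\sum_\ell2^{-\ell}(1+M_\ell/n)$ is $O(1)$ in the full version and $O(J)$ in the sampled version. In both versions $M_\ell=O(2^\ell n)$, so (7) gives $2^{-\ell}M_\ell r_\ell/n=O(J)$. These terms sum to $O(J^2)$. ∎

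### D.2 General Non-Convex Functions

**Proof of Theorem 2.1.** Lemma B.1 with $\gamma=1/(2L)$ gives
$$f(x^{k+1})\le f(x^k)-\frac1{4L}\|\nabla f(x^k)\|^2-\frac L2\nu_k^2+\frac1{4L}\|e^k\|^2. \tag{8}$$
The set $\{0,\dots,K-1\}$ is a disjoint union of segments. Summing (8) and applying Lemma D.1 to each segment, we obtain
$$\mathbb E\sum_{k<K}\|\nabla f(x^k)\|^2+L^2\,\mathbb E\sum_{k<K}\nu_k^2\le4L\Delta. \tag{9}$$
For the sampled version, this yields $\mathbb E\|\nabla f(\hat x)\|^2\le4L\Delta/K\le\varepsilon^2$.

For the full version, (9) holds without expectations. Moreover, $\|\nabla f(x^k)\|\le\|g^k\|+\sigma_k$ and $\|g^k\|=2L\nu_k$. By Minkowski's inequality, Lemma D.1 and (9),
$$\Big(\sum_{k<K}(\|g^k\|+\sigma_k)^2\Big)^{1/2}\le\frac{5L}2\Big(\sum_{k<K}\nu_k^2\Big)^{1/2}\le5\sqrt{L\Delta}.$$
The returned point therefore has $\|\nabla f(\hat x)\|\le5\sqrt{L\Delta/K}\le\varepsilon$.

Since $2^J\ge m$, the calls to $\mathtt{Exact}$ have total work $O(sm+sK)$, parallel time $O((sm+sK)/n)$ and upload $O(s+dK)$. Lemma D.2 bounds the other costs. ∎

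### D.3 PŁ Functions

**Proof of Theorem 2.2.** Put $F_k=f(x^k)-f_*$ and $\tau=1/(2\kappa)$. By (8) and Assumption 2.3,
$$F_{k+1}\le(1-\tau)F_k-\frac L2\nu_k^2+\frac1{4L}\|e^k\|^2.$$
Unroll this over a segment $\{k_0,\dots,k_1\}$. The weights $(1-\tau)^{k_1-k}$ lie in $[1/2,1]$, because $(1-\tau)^{2^J}\ge1-2^J\tau\ge1/2$. Hence
$$F_{k_1+1}\le(1-\tau)^{k_1+1-k_0}F_{k_0}-\frac L4\sum_k\nu_k^2+\frac1{4L}\sum_k\|e^k\|^2.$$
By Lemma D.1, the sum of the last two terms has nonpositive expectation. In the full version it is always nonpositive. Chaining the segments proves the rate.

Take $K=\lceil2\kappa\ln(\Delta/\varepsilon)\rceil$. Since $2^J>\frac12\min\{m,\kappa\}$, the calls to $\mathtt{Exact}$ have work $O(sm+sK+smK/\kappa)$. Adding the bounds of Lemma D.2 completes the proof. ∎

## E Missing Proofs From Section 3

We may let the server see the result of each individual evaluation, since it can then compute any encoding itself. We discard rounds without evaluations. We also make the method stop, and output $0$, whenever its next round would bring the work above $W$. This changes nothing on valid problems, and it makes the output well defined for every sequence of replies.

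We take $x^0=0$. In E.1–E.4 we take $d=1$. For larger $d$, use the same functions of the first coordinate.

Given a function $\psi$, the *reference run* is the run in which every evaluation of every $f_i$ at $x$ returns $\psi'(x)$. Denote its output by $\hat x$. We use the following observation.

> Suppose that, in each round of the reference run, at most $s$ of the requested evaluations have $f_i'(x)\ne\psi'(x)$. Then an adversary can make the method output $\hat x$ on the problem $(f_1,\dots,f_m)$.

Indeed, the adversary corrupts the workers holding such evaluations whenever there are at most $s$ of them, and reports $\psi'$. By induction on the rounds, the run coincides with the reference run.

### E.1 The Term $sm$

We show that $W>sm/4$ in both parts of Theorem 3.1. Suppose not, and take $\psi(x)=Lx^2/2$. Choose an index $i$ and a sign $\omega\in\{-1,1\}$ independently and uniformly. Set $f_i(x)=\psi(x)+2\omega\varepsilon mx$, and set $f_j=\psi$ for $j\ne i$. Then $f'(x)=Lx+2\omega\varepsilon$ and $f(0)-f_*=2\varepsilon^2/L\le\Delta$, so the problem is valid.

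Fix the coins of the method. By Markov's inequality, at least $3/4$ of the indices are evaluated at most $s$ times in the entire reference run. If $i$ is one of them, the output is $\hat x$ for both signs. For at least one sign, $|f'(\hat x)|\ge2\varepsilon$. Averaging over the coins, the method fails on some problem with probability at least $3/8>1/4$, a contradiction.

### E.2 Hidden Perturbations

In E.2–E.4 the method is deterministic and $\psi(x)=-2\varepsilon x$. Split each round of the reference run into at most two *calls*, one for each broadcast point. Call $t$ takes place at a point $y_t$ and evaluates $f_i$ exactly $c_t(i)$ times. Put
$$r_t=\frac1m\sum_ic_t(i),\qquad R=\frac Wm,\qquad X=\frac\Delta{2\varepsilon}.$$
Then $\sum_tr_t\le R$, and $R>s/4$ by E.1.

Let $I$ be one of the intervals $I_p=[pX,(p+1)X]$, where $p=0,1,2,\dots$. A family of functions $\phi_1,\dots,\phi_m$ on $I$ is *hidden* if it satisfies three conditions.

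1. Each $\phi_i$ is nonnegative and $L$-Lipschitz.
2. Each $\phi_i$ vanishes at the endpoints of $I$, and at $\hat x$ if $\hat x\in I$.
3. For each call with $y_t\in I$, we have $\sum_{i:\,\phi_i(y_t)>0}c_t(i)\le s/2$.

The *area* of the family is $\frac1m\sum_i\int_I\phi_i$.

**Lemma E.1.** *It is impossible that every $I_p$ carries a hidden family of area at least $\Delta$.*

*Proof.* Suppose that every $I_p$ does. Join the families together and extend them by zero to the negative half-line. The resulting $\phi_i$ are $L$-Lipschitz on $\mathbb R$. Put $f_i(x)=-2\varepsilon x+\int_0^x\phi_i$.

We have $f(0)=0$, and $f\ge0$ on the negative half-line. For $x\in I_p$,
$$f(x)\ge-2\varepsilon(p+1)X+p\Delta=-\Delta.$$
So Assumption 2.2 holds. By condition 3, each round has at most $s$ evaluations with $f_i'\ne\psi'$. The adversary can therefore force the output $\hat x$. But $f'(\hat x)=-2\varepsilon$, which contradicts the correctness of the method. ∎

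We build hidden families from distance functions. Suppose that a finite set $Z\subset I$ contains the endpoints of $I$ and cuts it into $N$ gaps, of lengths $z_1,\dots,z_N$. Then
$$\int_IL\operatorname{dist}(x,Z)\,dx=\frac L4\sum_jz_j^2\ge\frac{LX^2}{4N}=\frac{T\Delta}{16N}. \tag{10}$$

### E.3 The Term $mT$

Fix any interval $I=I_p$. Let $Z^{(i)}$ consist of its endpoints, the point $\hat x$ if it lies in $I$, and all points of $I$ at which $f_i$ is evaluated. The family $\phi_i=L\operatorname{dist}(\cdot,Z^{(i)})$ is hidden, because it alters no evaluation at all.

The number of gaps of $Z^{(i)}$, averaged over $i$, is at most $R+2$. By (10) and Jensen's inequality, the area is at least $T\Delta/(16(R+2))$. Lemma E.1 gives $R+2>T/16$. Since $T\ge64$, it follows that $W>mT/32$.

### E.4 The Term $sT\log^2m$

At scale $j$, the adversary will lie about roughly $s2^{-j}$ of the losses. It can afford to do so in calls with $r_t\le2^j$. The method cannot afford frequent calls with $r_t>2^j$ at all scales at once.

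Assume $s\ge128$. Let $H\ge1$ be the largest integer with $4^{H+2}\le s/2$, and put
$$w=2^H,\qquad s_0=4^{H+2}=16w^2.$$
Then $s/8<s_0\le s/2$ and $H=\Theta(\log s)$. Also $2w\le s_0/2\le s/4<R$. Fix any interval $I=I_p$.

**Cutting $I$ into cells.** Sweep $I$ from left to right, treating its left endpoint as the initial cut. Place the next cut at the first point $y$ such that the calls located in $(\text{previous cut},\,y]$ have $\sum r_t>w$. This adds at most $R/w$ cuts.

Let $Z$ consist of the cuts, the endpoints of $I$, and $\hat x$ if it lies in $I$. Call its open gaps *cells*. There are at most $R/w+2$ cells, and the calls inside each cell have $\sum r_t\le w$.

For $j=0,\dots,H-1$, let
$$Z_j=Z\cup\{y_t\in I:\ r_t>2^j\},$$
and let $N_j$ be the number of gaps of $Z_j$. Then $N_j\le R/w+2+|\{t:r_t>2^j\}|$. We have $\sum_{j<H}2^j<w$ and $\sum_{j\ge0:\,2^j<r_t}2^j\le2r_t$. Therefore
$$\sum_{j<H}2^jN_j\le R+2w+2R\le4R. \tag{11}$$

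**Choosing the losses within a cell.** Fix a cell. Let $U$ be the set of indices that are evaluated at most $2w$ times in total by the calls in this cell. These calls make at most $mw$ evaluations, so $|U|\ge m/2$.

Choose disjoint sets $A_0,\dots,A_{H-1}\subset U$ uniformly at random, with $|A_j|=s_0/2^{j+3}$. These sizes are integers, and their sum is at most $s_0/4\le m/2$. On this cell, define
$$\phi_i=L\operatorname{dist}(\cdot,Z_j)\quad\text{for }i\in A_j,\qquad\phi_i=0\quad\text{for all other }i.$$

Consider a call $t$ in the cell. If $r_t>2^j$, then $y_t\in Z_j$. So $\phi_i(y_t)>0$ is possible only for $i$ in the set $B_t=\bigcup_{j:\,2^j\ge r_t}A_j$. This is a uniformly random subset of $U$, of a fixed size that is at most $s_0/(4\max\{1,r_t\})$.

Put $Y_t=\sum_{i\in B_t}c_t(i)$. On $U$, the numbers $c_t(i)$ lie in $[0,2w]$ and have mean at most $2r_t$. Using Lemma B.2(b),
$$\mathbb EY_t\le\frac{s_0}2\min\{1,r_t\},\qquad\operatorname{Var}Y_t\le2w\,\mathbb EY_t\le ws_0r_t.$$
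Chebyshev's inequality gives $\mathbb P(Y_t>s_0)\le4wr_t/s_0$. Summed over the calls in the cell, these probabilities are at most $4w^2/s_0=1/4$. Hence we can fix the sets $A_j$ so that $Y_t\le s_0\le s/2$ for every call in the cell.

Do this separately in each cell. All the functions vanish on $Z$. They therefore join into $L$-Lipschitz functions on $I$, and calls located at points of $Z$ are unaffected. The resulting family is hidden.

**Computing the area.** The sizes $|A_j|$ are the same in every cell. By (10), Cauchy–Schwarz and (11), the area equals
$$\frac1m\sum_{j<H}\frac{s_0}{2^{j+3}}\int_IL\operatorname{dist}(x,Z_j)\,dx\ \ge\ \frac{s_0T\Delta}{128m}\sum_{j<H}\frac1{2^jN_j}\ \ge\ \frac{s_0T\Delta}{128m}\cdot\frac{H^2}{4R}\ =\ \frac{s_0H^2T}{512\,W}\,\Delta.$$
This holds for every interval $I_p$. Lemma E.1 now gives
$$W>\frac{s_0H^2T}{512}=\Omega(sT\log^2s).$$

**Proof of Theorem 3.1(a).** If $s<128$ or $s\le\sqrt m$, then $s\log^2m=O(m)$, and E.1 and E.3 suffice. Otherwise $\log m\le2\log s$, and we average the bounds of E.1, E.3 and E.4. ∎

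### E.5 Randomized Methods

**Proof of Theorem 3.1(b).** We have $W>sm/4$ by E.1. Now let all $f_i$ equal a single function $f$. In every round with at most $s$ evaluations, let the adversary replace all results by zero. In the other rounds it does nothing.

There are at most $W/s$ of these other rounds, and each reveals $\nabla f$ at no more than two points. The method can thus be simulated with at most $2W/s+1$ gradient queries, the last one at its output. Lemma B.3 gives $2W/s+1\ge c_0T$. Since $W/s>1/4$, we conclude that $W\ge c_0sT/6$. Averaging the two bounds proves the claim. ∎
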